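# A Short Proof of Convex Recovery for Symmetric Tensor Factorization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Li and Tang's main theorem says that atomic norm minimization recovers up to $n^{17/16}/\mathrm{polylog}(n)$ incoherent factors of a symmetric third order tensor. This work gives a short, elementary proof. One quadratic form inequality produces the dual polynomial, and the first order condition at its global maximizer shows that it is a certificate. No partition of the sphere is needed. The proof reaches $n^{9/8}/\mathrm{polylog}(n)$ factors and uses only the lower half of the Gram isometry assumption, which lets it cover overcomplete random factors. The same inequality also gives Li and Tang's local convergence theorem for gradient descent.**

## I. Introduction

A symmetric third order tensor on $\mathbb R^n$ is an $n\times n\times n$ array that is unchanged when its indices are permuted. Such a tensor $Q$ defines a symmetric trilinear form $Q(x,y,z)=\langle Q,x\otimes y\otimes z\rangle$ and a cubic form $q(x)=Q(x,x,x)$. Every cubic form arises from exactly one $Q$, and

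$$\langle\nabla q(x),y\rangle=3Q(x,x,y).$$

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm.

### A. Symmetric Tensor Decomposition

We observe

$$T^\star=\sum_{p=1}^r c_pu_p^{\otimes3},\qquad c_p>0,\quad u_p\in\mathbb S^{n-1},\tag{1}$$

and want to identify the factors $u_p$ and the coefficients $c_p$. The decomposition is *overcomplete* if $r>n$. Li and Tang [1, Theorem 1] give conditions under which (1) has a smaller sum of coefficients than every other decomposition of $T^\star$. A convex program then identifies it. The difficulty is to find a cubic form whose maximizers on the sphere are exactly $u_1,\dots,u_r$.

### B. Our Contributions

Our main contribution is a complete proof of that theorem from two short lemmas (Section II-C). It uses linear algebra, the Cauchy–Schwarz inequality and a Lagrange multiplier. There are two simplifications.

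- The linear system defining the cubic form is positive definite. We bound its solution crudely, and then read a much better bound for each column from the system itself.
- We examine the cubic form only at a global maximizer. The first order condition forces this point either to be a factor or to be almost orthogonal to all factors. In the second case its value is too small for a maximizer.

The proof raises the exponent from $17/16$ to $9/8$ and weakens the Gram assumption. The weakening is needed to deduce the result for random factors, [1, Corollary 1] (Section II-D). Section III, which the main proof does not use, derives the second result of [1].

### C. Related Works

**Dual Certificates.** Certifying a sparse measure by an interpolating polynomial is the method of Candès and Fernandez-Granda [2]. Tang and Shah [3] applied it to symmetric tensors that are not overcomplete. We take the form of the certificate, its stationarity equations and the final duality argument from [1], [4].

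In [1], boundedness of the certificate rests on a far region lemma and a near region lemma, both stated without proof. The closest detailed argument we know is that of Li, Prater, Shen and Tang [4], for nonsymmetric tensors. It controls the coefficients by an iterative scheme. It then treats a far region and, through an angular parameterization, a near vertex region and a near band region. Our Lemma 1 replaces the iteration, and our Lemma 2 replaces all three regional estimates.

Kivva and Potechin [5] reach $n^{3/2}/\mathrm{polylog}(n)$ random nonsymmetric factors by a long analysis with matrix diagrams. They note that symmetric factors would need a separate analysis.

**Maximizers on the Sphere.** Locating maximizers through optimality conditions is an established idea. Mu, Hsu and Goldfarb [6] combine a largest coordinate bound with the first order condition to locate, approximately, the maximizer for a nearly orthogonally decomposable tensor. Kileel, Klock and Pereira [7] test optimality conditions against the factors for a different polynomial, of even degree. Lemma 2 applies this kind of reasoning to the dual certificate.

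**Random Gram Matrices.** Lower bounds for the Hadamard square of a random Gram matrix, and the centering used to prove them, are known in a much wider range than we need [7], [8]. We include a short moment calculation for completeness.

## II. The Convex Geometry

### A. Problem Formulation

The decomposition (1) corresponds to the measure $\mu^\star=\sum_pc_p\delta_{u_p}$. The program of [1] is

$$\operatorname*{minimize}_{\mu}\ \mu(\mathbb S^{n-1})\quad\text{subject to}\quad T^\star=\int_{\mathbb S^{n-1}}u^{\otimes3}\,d\mu,\tag{2}$$

over finite nonnegative Borel measures on the sphere. Its value is the atomic norm of $T^\star$.

### B. Main Result I

**Notation.** Let $U=[u_1\ \cdots\ u_r]$, $g_{pk}=\langle u_p,u_k\rangle$ and $H=[g_{pk}^2]_{p,k=1}^r$. Put

$$\Delta=\max_{p\ne k}|g_{pk}|,\qquad\sigma=\|U\|\ge1,\qquad\varepsilon=\Delta\sigma^2(1+12r\Delta^2),$$

with $\Delta=0$ if $r=1$. The assumptions of [1] are as follows, where $\tau,\kappa\ge1$ are polylogarithmic in $n$ and $c$ is a constant.

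**Assumption I: Incoherence.** $\Delta\le\tau/\sqrt n$.

**Assumption II: Bounded spectral norm.** $\sigma\le1+c\sqrt{r/n}$.

**Assumption III: Gram isometry.** $\|H-I\|\le\kappa\sqrt r/n$.

**Theorem 1.** *The measure $\mu^\star$ is the unique solution of (2) whenever*

$$H\succeq\tfrac12I\qquad\text{and}\qquad\varepsilon\sigma^4\le\tfrac18.\tag{3}$$

*In particular, this holds for all large $n$ under Assumptions I–III if $r=o(n^{9/8}/\tau^{3/4})$.*

This range contains every $r=O(n^{17/16})$, so Theorem 1 contains [1, Theorem 1].

**Corollary 1.** *Let the factors be independent and uniform on $\mathbb S^{n-1}$, with $r=o(n^{9/8}/(\log n)^{3/8})$. With probability $1-O(n^{-5/8})$, the measure $\mu^\star$ is the unique solution of (2) for every choice of positive coefficients.*

**Remark:** It matters that (3) bounds $H$ only from below. All families of unit vectors satisfy

$$\mathbf 1^\top H\mathbf 1=\|UU^\top\|_F^2\ge(\operatorname{tr}UU^\top)^2/n=r^2/n,$$

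so $\|H-I\|\ge r/n-1$. Assumption III therefore forces $r\le(1+o(1))n$. Contrary to a statement in [1], it fails for random factors when, say, $r\ge2n$ and $n$ is large. Condition (3) has no such obstruction.

### C. Proof: Dual Certificate Construction

Assume (3). We construct a cubic form that equals $1$ at the factors and is less than $1$ elsewhere on the sphere.

*1) A Pre-certificate:* For $A=[a_1\ \cdots\ a_r]\in\mathbb R^{n\times r}$, define

$$q_A(x)=\sum_p\langle a_p,x\rangle\langle u_p,x\rangle^2.$$

**Lemma 1.** *There is a matrix $A$ such that $\Delta\sigma\|A\|\le\varepsilon$ and, for every $k$,*

$$\nabla q_A(u_k)=3u_k,\qquad\|a_k-u_k\|\le3\varepsilon.$$

*Proof:* Let $L$ be the linear map on $\mathbb R^{n\times r}$ for which the $k$th column of $L(A)$ is

$$\nabla q_A(u_k)=\sum_p\left(g_{pk}^2a_p+2g_{pk}\langle a_p,u_k\rangle u_p\right).$$

For every $A$,

$$\begin{aligned}\langle A,L(A)\rangle&=\operatorname{tr}(AHA^\top)+2\sum_{p,k}g_{pk}\langle a_p,u_k\rangle\langle a_k,u_p\rangle\\&\ge\left(\lambda_{\min}(H)-2\Delta\sigma^2\right)\|A\|_F^2.\end{aligned}\tag{4}$$

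Indeed, the terms of the sum with $p=k$ are nonnegative. By Cauchy–Schwarz, the others total at most $\Delta\|U^\top A\|_F^2$ in absolute value.

By (3), the right side of (4) is at least $\frac14\|A\|_F^2$. Hence $L$ is invertible, and $L^{-1}$ enlarges Frobenius norms by a factor of at most $4$. Choose $A=L^{-1}(3U)$. Since $L(U)=3UH$ and $\|I-H\|_F\le r\Delta^2$,

$$\|A-U\|_F\le4\|3U(I-H)\|_F\le12\sigma r\Delta^2.$$

Thus $\|A\|\le\sigma(1+12r\Delta^2)$, which gives $\Delta\sigma\|A\|\le\varepsilon$.

Now separate the term $p=k$ in the $k$th column of $L(A)=3U$:

$$(I+2u_ku_k^\top)(u_k-a_k)=\sum_{p\ne k}g_{pk}^2a_p+2\sum_{p\ne k}g_{pk}\langle a_p,u_k\rangle u_p.$$

The left side has norm at least $\|a_k-u_k\|$. The right side has norm at most

$$\|A\|\,\Delta\|U^\top u_k\|+2\sigma\Delta\|A^\top u_k\|\le3\Delta\sigma\|A\|\le3\varepsilon.\qquad\blacksquare$$

Fix this $A$. Write $q=q_A$ and let $Q$ be its symmetric tensor. The gradient condition says that

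$$Q(u_k,u_k,y)=\langle u_k,y\rangle\quad\text{for all }y.\tag{5}$$

In particular, $q(u_k)=1$.

*2) The Global Maximizers:*

**Lemma 2.** *Every global maximizer of $q$ on $\mathbb S^{n-1}$ is one of the factors.*

*Proof:* Suppose that a maximizer $x$ is not a factor, and let $\lambda=q(x)\ge1$. The Lagrange condition is $Q(x,x,y)=\lambda\langle x,y\rangle$ for all $y$.

Fix $k$ and write $x=tu_k+v$ with $v\perp u_k$. Then $t<1$ and $\|v\|^2=1-t^2$. Taking $y=u_k$ and expanding with (5) gives

$$\lambda t=t^2+Q(v,v,u_k).\tag{6}$$

Since $\langle u_k,v\rangle=0$, the $k$th term of $q$ contributes nothing to $\nabla q(v)$, and so

$$3Q(v,v,u_k)=\sum_{p\ne k}\langle a_p,u_k\rangle\langle u_p,v\rangle^2+2\sum_{p\ne k}g_{pk}\langle a_p,v\rangle\langle u_p,v\rangle.$$

For $p\ne k$, Lemma 1 gives $|\langle a_p,u_k\rangle|\le\Delta+3\varepsilon\le4\varepsilon$. Using Cauchy–Schwarz in the second sum, we get

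$$3|Q(v,v,u_k)|\le\left(4\varepsilon\sigma^2+2\Delta\sigma\|A\|\right)\|v\|^2\le6\varepsilon\sigma^2(1-t^2).$$

With (6), this yields

$$|t|(1-t)\le|t|(\lambda-t)\le2\varepsilon\sigma^2(1-t^2)\le4\varepsilon\sigma^2(1-t).$$

Cancelling $1-t>0$ shows that $|\langle u_k,x\rangle|\le4\varepsilon\sigma^2$, and hence $|\langle a_k,x\rangle|\le7\varepsilon\sigma^2$. This holds for every $k$. Therefore

$$1\le q(x)\le7\varepsilon\sigma^2\sum_k\langle u_k,x\rangle^2\le7\varepsilon\sigma^4\le\tfrac78,$$

a contradiction. $\blacksquare$

*3) Proof of Theorem 1:* The sphere is compact, so Lemma 2 shows that $q\le1$ on it, with equality exactly at the factors. Every feasible $\mu$ satisfies $\int q\,d\mu=\langle Q,T^\star\rangle=\sum_pc_p$. Hence

$$\mu(\mathbb S^{n-1})-\mu^\star(\mathbb S^{n-1})=\int(1-q)\,d\mu\ge0.$$

So $\mu^\star$ is optimal, and every optimal measure has the form $\sum_pc_p'\delta_{u_p}$. Contracting $\sum_p(c_p'-c_p)u_p^{\otimes3}=0$ with $u_k$ gives

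$$\sum_p(c_p'-c_p)g_{pk}\,u_pu_p^\top=0.$$

The matrices $u_pu_p^\top$ are linearly independent, because their Gram matrix is $H\succ0$. The coefficient with $p=k$ gives $c_k'=c_k$, which proves uniqueness.

Finally, let Assumptions I–III hold with $r=o(n^{9/8}/\tau^{3/4})$. Then $\|H-I\|\to0$. Also $\sigma^2=O(1+r/n)$ and $1+12r\Delta^2\le12\tau^2(1+r/n)$, so

$$\varepsilon\sigma^4=O\!\left(\tau^3n^{-1/2}(1+r/n)^4\right)\to0.\tag{7}$$

Thus (3) holds for large $n$. $\blacksquare$

### D. Proof of Corollary 1

We use two standard facts about independent uniform unit vectors.

- For $p\ne k$ and $s>0$, $\Pr(|g_{pk}|\ge s)\le2e^{-ns^2/2}$ [9, Lemma 2.2].
- There are absolute constants $C,C'>0$ such that $\sigma\le C+\sqrt{r/n}$ with probability at least $1-2e^{-C'n}$. This is [10, Theorem 5.39] for the isotropic subgaussian rows $\sqrt n\,u_p^\top$.

By a union bound, (7) holds with $\tau=\sqrt{8\log n}$ outside an event of probability at most $r^2/n^4+2e^{-C'n}$.

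It remains to bound $H$ from below. Put $w(x,y)=\langle x,y\rangle^2-1/n$. Let $W$ have zero diagonal and off-diagonal entries $w(u_p,u_k)$. Then

$$H=(1-\tfrac1n)I+\tfrac1n\mathbf 1\mathbf 1^\top+W,$$

so $H\succeq\frac12I$ if $n\ge4$ and $\|W\|\le\frac14$.

For a uniform $u$ and fixed unit vectors $x,y$, the spherical moments are

$$\mathbb E\langle u,x\rangle^2=\frac1n,\qquad\mathbb E\langle u,x\rangle^2\langle u,y\rangle^2=\frac{1+2\langle x,y\rangle^2}{n(n+2)},\qquad\mathbb E\langle u,x\rangle^8\le\frac{105}{n^4}.$$

They give $\mathbb E\,w(u,x)^4\le106/n^4$ and

$$\mathbb E\,w(x,u)w(u,y)=\frac{2}{n(n+2)}\,w(x,y).\tag{8}$$

Expand $\operatorname{tr}W^4=\sum_{i,j,k,l}W_{ij}W_{jk}W_{kl}W_{li}$. A term with four distinct indices has expectation at most $8/n^6$, by three applications of (8). Every other nonzero term has $i=k$ or $j=l$. There are at most $2r^3$ of these, each with expectation at most $106/n^4$ by Hölder's inequality. Markov's inequality now gives

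$$\Pr\left(\|W\|>\tfrac14\right)\le256\left(\frac{8r^4}{n^6}+\frac{212r^3}{n^4}\right)=O(n^{-5/8}).$$

Hence (3) holds with the stated probability. It does not involve the coefficients $c_p$. $\blacksquare$

## III. The Nonconvex Geometry

Inequality (4) also yields [1, Theorem 2]. We follow the descent argument of [1] and supply the regularity estimate that is stated there without proof.

### A. Problem Formulation

For $X=[x_1\ \cdots\ x_r]$, let $\mathbb T(X)=\sum_px_p^{\otimes3}$. Let $X^\star$ have columns $c_p^{1/3}u_p$, so that $\mathbb T(X^\star)=T^\star$. Let $f$ be a convex $C^2$ function on symmetric tensors that is minimized at $T^\star$. Gradient descent on $F(X)=f(\mathbb T(X))$ is the iteration

$$X_{j+1}=X_j-\eta\nabla F(X_j).$$

### B. Main Result II

**Notation.** Let $\underline c=\min_pc_p$ and $\bar c=\max_pc_p$. Let $\mathrm d(X,X^\star)$ be the minimum of $\|X-X^\star P\|_F$ over permutation matrices $P$.

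**Assumption IV: Restricted well-conditionedness.** There are $0<m\le M$ such that $m\|S\|_F^2\le\nabla^2f(T)[S,S]\le M\|S\|_F^2$ whenever $T$ and $S$ have symmetric rank at most $2r$.

We read the condition $r\ll n^{1.25}$ of [1] as allowing a polylogarithmic factor.

**Theorem 2.** *Let Assumptions I–IV hold, with $r=o(n^{5/4}/\tau)$ and $n$ large. Suppose that*

$$\mathrm d(X_0,X^\star)\le0.07\,\frac mM\,\frac{\underline c}{\bar c}\,\underline c^{1/3},\qquad0<\eta\le\frac1{21.6M\|X_0\|^4}.\tag{9}$$

*Then, for every $j\ge0$,*

$$\mathrm d(X_{j+1},X^\star)^2\le\left(1-0.26\,\eta m\underline c^{4/3}\right)\mathrm d(X_j,X^\star)^2.$$

### C. Proof of Theorem 2

By induction, we may assume that $X=X_j$ satisfies the distance bound in (9). Relabel the factors so that $Z=X-X^\star$ has $\|Z\|_F=\mathrm d(X,X^\star)$, and put $b=\underline c^{2/3}\|Z\|_F$.

*1) Linearization:* The derivative of $\mathbb T$ at $X$ is $J_XY=3\sum_p\operatorname{sym}(y_p\otimes x_p\otimes x_p)$, where $\operatorname{sym}$ averages over index permutations. Expanding the cubes gives

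$$\begin{aligned}D&:=\mathbb T(X)-T^\star=J_{X^\star}Z+J_Z(X^\star+\tfrac13Z),\\E&:=J_XZ-D=J_Z(X^\star+\tfrac23Z).\end{aligned}$$

For $0\le s\le1$, the triangle inequality and the distance bound give

$$\|J_Z(X^\star+sZ)\|_F\le3(1.07\,\bar c^{1/3})\|Z\|_F^2\le0.225\,\tfrac mM\,b.$$

Now let $A$ have columns $c_p^{2/3}z_p$, and let $Q_A$ be the symmetric tensor of $q_A$. Then $J_{X^\star}Z=3Q_A$ and

$$\langle A,L(A)\rangle=3\sum_kQ_A(u_k,u_k,a_k)=3\|Q_A\|_F^2.$$

Inequality (4) holds for arbitrary unit factors, and here $\lambda_{\min}(H)-2\Delta\sigma^2\to1$. So $\|J_{X^\star}Z\|_F\ge\|A\|_F\ge b$ for large $n$. Consequently,

$$\|D\|_F\ge0.775\,b,\qquad\|E\|_F\le0.3\,\tfrac mM\|D\|_F.\tag{10}$$

*2) Descent:* The bilinear form $B=\int_0^1\nabla^2f(T^\star+sD)\,ds$ is positive semidefinite. Write $|S|=B[S,S]^{1/2}$. Since $\nabla f(T^\star)=0$,

$$\langle\nabla F(X),Y\rangle=B[D,J_XY].$$

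The tensors $D$ and $T^\star+sD$ have symmetric rank at most $2r$. Every $J_VY$ is a limit of such tensors, namely of $(\mathbb T(V+hY)-\mathbb T(V))/h$. Assumption IV therefore gives $|D|\ge\sqrt m\|D\|_F$ and $|J_VY|\le\sqrt M\|J_VY\|_F$. By (10), $|E|\le0.3|D|$, and so

$$\langle\nabla F(X),Z\rangle=B[D,D+E]\ge0.7|D|^2.$$

The vectors $x_p\otimes x_p$ are columns of the Kronecker product $X\otimes X$, so $\|J_XY\|_F\le3\|X\|^2\|Y\|_F$. Since $\|X^\star\|\ge\underline c^{1/3}$, the distance bounds give $\|X\|\le1.07\|X^\star\|$ and $\|X_0\|\ge0.93\|X^\star\|$. Cauchy–Schwarz for $B$ then yields

$$\eta\|\nabla F(X)\|_F^2\le9\eta M\|X\|^4|D|^2\le\frac9{21.6}\left(\frac{1.07}{0.93}\right)^4|D|^2\le0.74|D|^2.$$

Combining the last two displays with $|D|^2\ge0.6\,mb^2$, we obtain

$$\begin{aligned}\mathrm d(X_{j+1},X^\star)^2&\le\|Z-\eta\nabla F(X)\|_F^2\\&\le\|Z\|_F^2-0.66\,\eta|D|^2\le\left(1-0.26\,\eta m\underline c^{4/3}\right)\|Z\|_F^2.\end{aligned}$$

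In particular, $X_{j+1}$ also satisfies the distance bound, which completes the induction. $\blacksquare$
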